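\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fast}{\mathsf{Fast}}
\newcommand{\Slow}{\mathsf{Slow}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Replicable Non-Stochastic Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Run an online algorithm twice, with the same random bits, on independent samples
from one sequence of payoff distributions. The algorithm is
\emph{$\rho$-replicable} if, with probability at least $1-\rho$, the runs take
the same action in all $T$ rounds. For the experts problem with adversarially
chosen distributions, the optimal expected regret was known to lie roughly
between $\sqrt T/\rho$ and $T^{5/6}/\rho^{1/3}$. We show that it is
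\[ \min\bigl\{\sqrt T/\rho^2,\ T^{3/4}/\sqrt\rho,\ T\bigr\}, \]
up to factors polylogarithmic in $T$ and the number of experts. The algorithm
combines a slow, replicable forecaster with a fast one that is used with small
probability, and whose \emph{negative} regret pays for the slow one's mistakes.
If regret must be small with high probability, the optimal rate is instead
$\min\{T^{3/4}/\sqrt\rho,T\}$. We also consider bandit feedback, where we obtain
expected regret $\tilde O(\sqrt T)$ for any fixed $\rho$ and number of arms.
\end{abstract}

\section{Introduction}

In the non-stochastic experts problem, a forecaster picks an expert
$a^t\in[n]$ in each round $t=1,\dots,T$. It then sees a payoff vector
$r^t\in[0,1]^n$ and earns $r^t[a^t]$. Its \emph{regret} is
$R=\max_i\sum_t r^t[i]-\sum_t r^t[a^t]$. Exponential weights guarantees
$\E[R]=O(\sqrt{T\ln n})$ on every payoff sequence~\cite{CBL06}.

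Observed payoffs usually contain sampling noise as well as a trend. A second team
that repeats a sequential experiment under the same conditions will see different
numbers, and a standard forecaster will lead it to different decisions.
Impagliazzo, Lei, Pitassi and Sorrell~\cite{ILPS22} proposed that an algorithm
should, given its random seed, produce exactly the same output on fresh data.
Ahmadi, Bhandari and Blum~\cite{ABB24} brought this requirement to online
learning with distributions that change from round to round. A forecaster must
then keep reacting to the data, and each reaction is a chance for two runs to
separate. Their upper and lower bounds grow as $T^{5/6}$ and $T^{1/2}$, which
leaves the question:
\begin{quote}\em
How much regret is needed to make every decision of a forecaster replicable, when
an adversary chooses the payoff distributions?
\end{quote}

We answer it using an idea of Kanade, Liu and Radunovi\'c~\cite{KLR12}, who
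studied communication in distributed learning. Their algorithm mostly follows a
cheap forecaster that is rarely updated, and with small probability follows an
expensive one that reacts at once. The oscillating sequences that hurt the first
give the second negative regret, and the two effects cancel. In our setting the
scarce resource is the permitted probability $\rho$ of failing to replicate.

\section{Models and Summary of Results}

Throughout, $n,T\ge2$, $\rho\in(0,1)$ and $L=\log_2(nT)$. Constants hidden in
$O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides
powers of $L$.

\medskip\noindent{\bf Adversaries}: The adversary is oblivious. Before play it
fixes distributions $\mathcal D_1,\dots,\mathcal D_T$ on $[0,1]^n$, and the
vectors $r^t\sim\mathcal D_t$ are drawn independently. Point masses give the
usual non-stochastic setting.

\medskip\noindent{\bf Replicability}: Consider two runs with the same random seed
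on two independent samples from $\mathcal D_1\times\dots\times\mathcal D_T$. An
algorithm is \emph{$\rho$-replicable} if, for all $\mathcal D_1,\dots,\mathcal
D_T$, the two action sequences are identical with probability at least $1-\rho$.
The probability is over the seed and both samples. This is the adversarial
replicability of~\cite{ABB24}.

\medskip\noindent{\bf Goal}: We seek a $\rho$-replicable algorithm with small
regret on every fixed payoff sequence. Expectations and probabilities in regret
bounds refer to the seed.

\medskip\noindent{\sc 1. Full-Information Model}: The whole vector $r^t$ is
revealed after round $t$. Our main positive result is that, for fixed $\rho$,
replicability costs only logarithmic factors.

\begin{theorem}\label{thm:main}
There is a $\rho$-replicable algorithm with
$\E[R]=O\bigl(L^2(\ln n)^{3/2}\sqrt T/\rho^2\bigr)$.
\end{theorem}

A second algorithm is better for very small $\rho$, and its guarantee also holds
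with high probability.

\begin{theorem}\label{thm:block}
There is a $\rho$-replicable algorithm with $\E[R]=O(T^{3/4}\ln(n)/\sqrt\rho)$.
For every $\beta\in(0,1)$, it has $R=O(T^{3/4}\ln(n/\beta)/\sqrt\rho)$ with
probability at least $1-\beta$.
\end{theorem}

\noindent{\sc 2. Bandit Model}: Only $r^t[a^t]$ is revealed, and exploratory
actions must be replicated like all others. The optimal exponent of $T$ is
still $1/2$.

\begin{theorem}\label{thm:bandit}
There is a $\rho$-replicable bandit algorithm with
$\E[R]=O\bigl(n^{5/2}L^6\sqrt T/\rho^3\bigr)$.
\end{theorem}

We do not claim that the dependence on $n$ and $\rho$ in
Theorem~\ref{thm:bandit} is optimal.

\medskip\noindent{\bf Lower Bound Results}: These hold with full information, and
hence in both models.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, and consider any $\rho$-replicable algorithm.
\begin{enumerate}
\item On some payoff sequence,
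$\E[R]=\Omega\bigl(\min\{\sqrt T/\rho^2,\ T^{3/4}/\sqrt\rho,\ T\}\bigr)$.
\item If $\rho\le10^{-6}$, then on some payoff sequence
$R=\Omega\bigl(\min\{T^{3/4}/\sqrt\rho,\ T\}\bigr)$ with probability at least
$10^{-3}$.
\end{enumerate}
\end{theorem}

A constant action is perfectly replicable and has regret at most $T$. So
Theorems~\ref{thm:main}, \ref{thm:block} and~\ref{thm:lower} determine the
minimax expected regret with full information, for all $n$, $T$ and $\rho$, up to
powers of $L$. The rate changes form at $\rho=T^{-1/6}$ and at $\rho=T^{-1/2}$.
Part~2 shows that the $\sqrt T$ rate can hold only in expectation. It also shows
that, for fixed $n$ and fixed $\beta<10^{-3}$, the high-probability bound of
Theorem~\ref{thm:block} is optimal up to a constant when
$T^{-1/2}\le\rho\le10^{-6}$.

\medskip\noindent{\bf Related Work}: The closest work is~\cite{ABB24}. It obtains
regret $\tilde O(T^{5/6}\rho^{-1/3})$ by running a perturbed leader on blocks,
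and proves a lower bound of order $\sqrt T/\rho$. These are the best earlier
bounds known to us, and we improve both. Replicable bandits were studied for
i.i.d.\ payoffs by Esfandiari et al.~\cite{EKKKMV23}. We know of no earlier
bandit bound for changing distributions.

Blocking has a known limit: $b$ predetermined blocks force regret
$\Omega(T/\sqrt b)$~\cite{EKMM21}. The way around it is due to~\cite{KLR12}, as
described above. Their coin is tossed afresh for each block. For
Theorems~\ref{thm:main} and~\ref{thm:bandit} we toss it once, because two runs
that have already separated can disagree further at no cost. Gains from locally
better experts also appear in memory-bounded learning~\cite{PZ23}.

We use several known tools. Our fast forecaster is a form of Fixed
Share~\cite{HW98}. Our slow one runs the shrinking dartboard of Geulen, V\"ocking
and Winkler~\cite{GVW10} on a new, sparse loss sequence. Shared random
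rounding~\cite{ILPS22} and correlated sampling~\cite{KT02,Hol07} are standard in
replicability~\cite{BGH23}. Dyadic decompositions and noisy thresholds are
familiar from differential privacy~\cite{DR14}, and the log-barrier update from
adaptive bandit algorithms~\cite{WL18}. The one-block step of our lower bound
adapts the coin argument of~\cite{ILPS22}.

\section{Full-information model}

\subsection{Upper Bounds}

In all upper bounds we assume $\rho\ge T^{-1/2}$, since otherwise a constant
action suffices. Each random choice uses a fresh part of the seed, in one of two
ways.
\begin{itemize}
\item An event of probability $u$ occurs when a uniform variable in $[0,1]$ falls
below $u$. Runs that use $u$ and $u'$ disagree with probability $|u-u'|$.
\item Experts are drawn by correlated sampling~\cite{KT02,Hol07}. Each draw has
the requested distribution, and draws from $p$ and $p'$ differ with probability
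at most $\|p-p'\|_1$.
\end{itemize}

For an interval $I$ of rounds and a fee $\theta>0$, let
\[ B_\theta(I)=\max_{(i_t)_{t\in I}}\Bigl(\sum_{t\in I}r^t[i_t]
   -\theta\cdot\#\{\text{switches of }(i_t)\}\Bigr),\qquad B_\theta(\emptyset)=0. \]
An algorithm that ignores replicability can nearly earn this amount. The standard
proof is in Appendix~\ref{app:fast}.

\begin{lemma}\label{lem:fast}
For every $\theta>0$ there is an algorithm $\Fast(\theta)$ with expected payoff
at least $B_\theta([T])-\theta-LT/\theta$. With bandit feedback the same holds
with $nLT/\theta$ as the last term.
\end{lemma}

\noindent{\bf Algorithm Description}: With probability $q=\rho/2$ we run $\Fast$
for the whole game, and otherwise we run $\Slow$ (Figure~\ref{fig:alg}). Think of
loss as the shortfall from $B_\theta$. Then $\Fast$ has almost no loss, so $\Slow$
may lose about $1+q$ times as much as the best expert. This multiplicative slack
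lets $\Slow$ change its expert only $\tilde O(1/\rho)$ times.

$\Slow$ works in phases, each with its own fee $\theta\ge1$. Inside a phase,
rounds are numbered from $1$, and a \emph{dyadic} interval has the form
$\{(s-1)2^j+1,\dots,s2^j\}$. For an interval $I$ and an expert $i$, define
\[ Y_I[i]=B_\theta(I)-\sum_{t\in I}r^t[i],\qquad
   A_I[i]=\max_{\mathcal J}\sum_{J\in\mathcal J}\bigl(Y_J[i]-3\theta\bigr). \]
Here $\mathcal J$ ranges over families, possibly empty, of disjoint dyadic
intervals contained in $I$. Both quantities can be computed by dynamic
programming. Table~\ref{tab:notation} lists the remaining notation.

\begin{table}[ht]
\centering\small
\begin{tabular}{cl}\hline
{\bf Symbol} & {\bf Definition}\\ \hline
$Y_t,\ A_t$ & The vectors $Y_{[t]}$ and $A_{[t]}$, with $Y_0=A_0=0$\\
$c^t$ & The vector of \emph{charges} in round $t$, $c^t=A_t-A_{t-1}$\\
$I_t$ & The longest dyadic interval that ends at $t$\\
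$\Gamma,\ \eta$ & $\Gamma=4\theta L$ and $\eta=q/(4\Gamma)$\\
$W_t,\ p_t$ & $W_t=\sum_ie^{-\eta A_t[i]}$ and $p_t[i]=e^{-\eta A_t[i]}/W_t$\\
$Z$ & The number of redraws in a complete phase, $Z=\lceil4\ln(en)/q\rceil$\\ \hline
\end{tabular}
\caption{Notation for one phase of $\Slow$.}\label{tab:notation}
\end{table}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.85\textwidth}\small
\begin{tabbing}
aa\=aa\=aa\=\kill
{\bf set} $q=\rho/2$ and $\theta_0=C_0L\sqrt{T\ln n}/\rho$, for a large constant $C_0$\\
with probability $q$, {\bf run} $\Fast(\theta_0)$; otherwise {\bf run} $\Slow$\\[4pt]
$\Slow$: {\bf for} phases $k=0,1,2,\dots$, with fee $\theta=\theta_k=2^k\theta_0$\+\\
draw $a^1$ uniformly\\
{\bf for} $t=1,2,\dots$, until the $Z$-th redraw or the end of the game\+\\
{\bf follow} $a^t$, {\bf observe} $r^t$, and compute $c^t$\\
with probability $1-e^{-\eta c^t[a^t]}$, {\bf redraw} $a^{t+1}\sim p_t$;
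otherwise $a^{t+1}=a^t$
\end{tabbing}
\end{minipage}}
\caption{The algorithm of Theorem~\ref{thm:main}.}\label{fig:alg}
\end{figure}

The charges add up to nearly the true loss, depend only on local data, and are
rarely nonzero.

\begin{lemma}\label{lem:charges}
The following hold for every expert $i$.
\begin{enumerate}
\item[(a)] $Y_t[i]-3\theta L\le A_t[i]\le Y_t[i]$ and $0\le c^t[i]\le\Gamma$.
\item[(b)] $c^t[i]$ depends only on the payoffs in $I_t$. Changing one payoff
vector changes $A_t[i]$ by at most $2$ and $c^t[i]$ by at most $4$.
\item[(c)] For every interval $S$ and every $j$, the number of $t\in S$ with
$|I_t|=2^j$ and $c^t[i]>0$ is at most
$\bigl(\sum_{t\in S}c^t[i]+2\Gamma\bigr)/\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $i$. Clearly $0\le Y_I\le|I|$. Restricting an optimal sequence
to the parts of a partition of $I$ shows that $Y$ is subadditive. Also, for
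disjoint subintervals $J_1,\dots,J_s$ of $I$,
\begin{equation}\label{eq:super}
Y_I\ge\sum_{u=1}^s\bigl(Y_{J_u}-2\theta\bigr).
\end{equation}
To see this, follow an optimal sequence on each $J_u$ and expert $i$ elsewhere.

(a) Inequality~\eqref{eq:super} gives $A_t\le Y_t$. The interval $[t]$ is a
disjoint union of at most $L$ dyadic intervals, so subadditivity gives
$A_t\ge Y_t-3\theta L$. The sequence $A_t$ is nondecreasing, and
$c^t\le Y_t-Y_{t-1}+3\theta L\le1+3\theta L\le\Gamma$.

(b) A dyadic subinterval of $[t]$ is either inside $I_t$ or disjoint from it.
Hence $c^t=A_{I_t}-A_{I_t\setminus\{t\}}$. Changing one payoff vector affects at
most one member of any family $\mathcal J$, and changes its term by at most $2$.

(c) If $c^t>0$, an optimal family for $A_t$ contains an interval $J\subseteq I_t$
that ends at $t$ and has $Y_J>3\theta$. The intervals $I_t$ being counted are
disjoint, and all but at most one lie inside $S$. By~\eqref{eq:super}, there are
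at most $1+Y_S/\theta$ of them. Write $S=\{u+1,\dots,v\}$. Concatenating
sequences gives $B_\theta([v])\ge B_\theta([u])+B_\theta(S)-\theta$. With (a),
this yields $Y_S\le Y_v-Y_u+\theta\le A_v-A_u+\Gamma$.
\end{proof}

\begin{lemma}\label{lem:regret}
The algorithm of Figure~\ref{fig:alg} has
$\E[R]\le16\theta_0L\ln(en)/q+(L+1)\theta_0+LT/\theta_0$.
\end{lemma}

\begin{proof}
Fix the payoffs and a best expert $i^*$. Consider one phase, and condition on the
round in which it starts. Let $\tau$ be its length, $N\le Z$ its number of
redraws, and $\Lambda=\sum_{t\le\tau}c^t[a^t]$ its total charge.

Since $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, and charges are at most $\Gamma$,
\begin{equation}\label{eq:charge}
\E[\Lambda]\le(1/\eta+\Gamma)\,\E[N].
\end{equation}
Conditionally on which earlier rounds had a redraw, $a^t$ has distribution
$p_{t-1}$. This follows by induction: a redraw gives $p_t$, and the absence of a
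redraw reweights $p_{t-1}$ by $e^{-\eta c^t}$, which also gives $p_t$. The
conditional probability of a redraw in round $t$ is therefore
$1-W_t/W_{t-1}\le\ln(W_{t-1}/W_t)$. The event $\{t\le\tau\}$ is determined by the
times of the earlier redraws, so
\begin{equation}\label{eq:redraws}
\E[N]\le\E\ln(W_0/W_\tau)\le\ln n+\eta\,\E\bigl[A_\tau[i^*]\bigr]
\le\ln n+\eta\,\E\bigl[Y_\tau[i^*]\bigr].
\end{equation}

The redraws cut the phase into at most $N+1$ stretches. On a stretch
$\{u+1,\dots,v\}$ with expert $i$, Lemma~\ref{lem:charges}(a) gives
\[ B_\theta([v])-B_\theta([u])-\sum_{t=u+1}^vr^t[i]=Y_v[i]-Y_u[i]
   \le\sum_{t=u+1}^vc^t[i]+\Gamma. \]
Summing over the stretches,
\begin{equation}\label{eq:loss}
B_\theta([\tau])-\sum_{t\le\tau}r^t[a^t]\le\Lambda+(N+1)\Gamma.
\end{equation}

We credit $\Fast$ with $B_\theta([\tau])$, and define the phase's share of the
regret as
\begin{align*}
X&=\sum_{t\le\tau}r^t[i^*]-(1-q)\sum_{t\le\tau}r^t[a^t]-qB_\theta([\tau])\\
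 &=(1-q)\Bigl(B_\theta([\tau])-\sum_{t\le\tau}r^t[a^t]\Bigr)-Y_\tau[i^*].
\end{align*}
We have $(1-q)(1+2\eta\Gamma)\le1-q/2$ and $\Gamma\le1/\eta$. So
\eqref{eq:charge}--\eqref{eq:loss} give
\begin{equation}\label{eq:phase}
\E[X]\le\frac1\eta\Bigl(\ln(en)-\frac q2\E[N]\Bigr)
\le\frac{\ln(en)}\eta\bigl(1-2\Pr[N=Z]\bigr).
\end{equation}
Thus a complete phase earns enough negative regret to pay for the next one.
Formally, let $\pi_k$ be the probability that phase $k$ starts, and let
$\eta_k=2^{-k}\eta_0$ and $X_k$ be its rate and its share. Then
\[ \E\sum_kX_k\le\frac{\ln(en)}{\eta_0}\sum_k\bigl(2^k\pi_k-2^{k+1}\pi_{k+1}\bigr)
   =\frac{16\theta_0L\ln(en)}q. \]

It remains to justify the credit. A phase with $\theta\ge T$ has no charges, so
there are at most $L$ changes of phase. Concatenating optimal sequences, on every
run of $\Slow$,
\[ B_{\theta_0}([T])\ge\sum_kB_{\theta_k}(\text{phase }k)-L\theta_0. \]
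Lemma~\ref{lem:fast} now completes the proof.
\end{proof}

\begin{lemma}\label{lem:rep}
If $C_0$ is large enough, then $\Slow$ is $(\rho/2)$-replicable.
\end{lemma}

\begin{proof}
Primes denote the second run. Once we fix the index $k\le L$ and the starting
round of a phase, $c^t$ and $A_t$ are functions of the data alone. Apply
McDiarmid's inequality (Appendix~\ref{app:fast}) with
Lemma~\ref{lem:charges}(b), and take a union bound over $k$, the starting round,
$t$ and $i$. For an absolute constant $C$, with probability at least
$1-1/(4T)\ge1-\rho/4$, all these choices satisfy
\begin{equation}\label{eq:good}
\|c^t-c'^{\,t}\|_\infty\le C\sqrt{L|I_t|},\qquad
\|A_t-A'_t\|_\infty\le C\sqrt{LT}.
\end{equation}
Fix two samples with this property. Say that the runs \emph{split} when they
first disagree on whether to redraw, or on the expert drawn. Until then they have
the same phases and actions. Suppose they enter a phase together.

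\smallskip\noindent{\bf Case 1}: {\it Only one run redraws.} In round $t$ this has
probability at most $\eta|c^t[a^t]-c'^{\,t}[a^t]|$. That is at most
$C\eta\sqrt{L|I_t|}$, and it is zero unless one of the two charges is positive.

Consider either run, and apply Lemma~\ref{lem:charges}(c) to each of its
stretches. For each $j$, at most $M=(\Lambda+2(N+1)\Gamma)/\theta$ rounds have
$|I_t|=2^j$ and $c^t[a^t]>0$. Their intervals $I_t$ are disjoint, so by
Cauchy--Schwarz the sum of $\sqrt{|I_t|}$ over them is at most $\sqrt{MT}$.
By~\eqref{eq:charge}, $\E[M]\le3Z/(\eta\theta)=48LZ/q$. There are two runs and at
most $L$ values of $j$. By Jensen's inequality, Case~1 has probability at most
\[ 2C\eta L^{3/2}\sqrt{48LZT/q}=O\bigl(\eta L^2\sqrt{T\ln n}/q\bigr). \]

\noindent{\bf Case 2}: {\it Both runs redraw and get different experts.} We have
$\|p_t-p'_t\|_1\le2\eta\|A_t-A'_t\|_\infty$, and there are at most $Z$ redraws.
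So Case~2 has probability at most $2CZ\eta\sqrt{LT}$, which is also
$O(\eta L^2\sqrt{T\ln n}/q)$.

\smallskip
Since $\eta=q/(16\theta L)$, a split in phase $k$ has probability
$O(L\sqrt{T\ln n}/\theta_k)=O(2^{-k}\rho/C_0)$. For large $C_0$ these sum to at
most $\rho/4$.
\end{proof}

Both runs make the same choice between $\Fast$ and $\Slow$. They therefore
disagree with probability at most $q+\rho/2=\rho$. Substituting $\theta_0$ in
Lemma~\ref{lem:regret} proves Theorem~\ref{thm:main}.

\begin{remark}
$\Slow$ by itself has no $\sqrt T$ guarantee, because its fee may double many
times. By~\eqref{eq:redraws}, this is likely only on sequences where $\Fast$
beats every fixed expert by a large margin.
\end{remark}

\noindent{\bf The Block Algorithm}: For Theorem~\ref{thm:block} we collect the
negative regret inside each block, by reacting once at a random time. Set
\[ m=\lceil\sqrt T/\rho\rceil,\qquad \ell=\lceil4T^{1/4}\sqrt\rho\rceil,\qquad
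   h=\ell m,\qquad \eta=1/(28h). \]
Use $b=\lfloor T/h\rfloor$ blocks, each made of $\ell$ windows of $m$ rounds.
Follow expert $1$ in any leftover rounds. In each block, do the following.
\begin{enumerate}
\item Let $p[i]\propto e^{\eta G[i]}$, where $G$ is the total payoff vector of
the earlier blocks. Draw $a$ and $\tilde a$ independently from $p$, and draw $S$
uniformly from $[\ell]$.
\item Follow $a$ in windows $1,\dots,S$. Write $\mu_s$ for the average payoff
vector in window $s$.
\item With probability $\kappa_S(1-\mu_S[a])$, where $\kappa_s=(\ell+s)/(2\ell)$,
follow $\tilde a$ for the rest of the block. Otherwise keep $a$.
\end{enumerate}
The gain from step~3 pays for holding $p$ fixed during the block. It also pays
for the variance of the draws, which gives the tail bound. The proof is in
Appendix~\ref{app:block}.

\subsection{Lower Bounds}\label{sec:lower}

Let expert $1$ earn $(1+x_t)/2$ and every other expert earn $(1-x_t)/2$. Put
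$s_t=1$ if the algorithm follows expert $1$, and $s_t=-1$ otherwise. Then
\begin{equation}\label{eq:lbregret}
2R=\Bigl|\sum_tx_t\Bigr|-\sum_ts_tx_t.
\end{equation}
Take $b$ blocks of $m=\lfloor T/b\rfloor$ rounds, and set $x_t=0$ afterwards. For
a parameter $\epsilon\le1/2$, the adversary gives each block an independent bias
$\mu$, uniform in $[-\epsilon,\epsilon]$. Within the block, the $x_t$ are
independent signs with mean $\mu$.

The first term of~\eqref{eq:lbregret} has order at least $\epsilon m\sqrt b$. To
keep up, the algorithm must exploit the bias of a block before the block ends.
The next lemma shows that doing so risks a proportional chance of disagreement.

Consider two runs with the same seed and biases. Let $\mathcal F_j$ contain the
seed, and the biases and both samples of the blocks before $j$. Let $g_j$ be the
sum of $s_tx_t$ over block $j$ in the first run, and put
$\gamma_j=\E[g_j\mid\mathcal F_j]$. Let $D_j$ be the probability, given
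$\mathcal F_j$, that the runs disagree somewhere in block $j$.

\begin{lemma}\label{lem:oneblock}
With $z=\max\{1,\epsilon\sqrt m\}$, we have
$|\gamma_j|\le\epsilon m\min\{1/2,\ 6zD_j\}$.
\end{lemma}

Up to the first disagreement, the algorithm thus gains $O(\epsilon m\rho z)$ in
expectation. Afterwards it is unconstrained, but this happens with probability at
most $\rho$ and yields $O(\epsilon m\rho b)$. The second term is the one that
Theorem~\ref{thm:main} exploits, and it limits the adversary to about $1/\rho^2$
blocks. Appendix~\ref{app:lower} proves the lemma and Theorem~\ref{thm:lower}.

\section{Bandit model}\label{sec:bandit}

Charges cannot be computed from bandit feedback. The slow forecaster instead
samples from a fixed distribution $x$ until it detects an interval on which some
arm beat $x$. Each detection certifies a gain for $\Fast$, and that gain pays for
one update of $x$.

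Let $q=\rho/2$ and $\theta_0=C_1(n+L)L^2\sqrt{nT}/\rho^2$, for a large constant
$C_1$. With probability $q$, run the bandit version of $\Fast(\theta_0/16)$.
Otherwise run phases $k=0,1,\dots$ with
\[ \theta=\theta_k=2^k\theta_0,\qquad \eta=\frac q{256\,\theta L^2},\qquad
   Z=\lceil10^4nL^3/q^2\rceil. \]
A phase starts with $x$ uniform and consists of $Z$ \emph{segments}, unless the
game ends first. Inside a segment, rounds are numbered from $1$ and the algorithm
acts as follows.
\begin{enumerate}
\item In each round, draw $a^t\sim x$ and set $v^t=r^t[a^t](e_{a^t}-x)$, where
$e_i$ is the $i$-th unit vector. Write $v(J)=\sum_{t\in J}v^t$.
\item After each round, test the dyadic intervals $J$ that end there, shortest
first. The test \emph{fires} if
\[ \|v(J)\|_2>\theta\bigl(2-\min\{1,\xi/(3L)\}\bigr), \]
where $\xi$ is a fresh exponential variable of mean $1$. The first firing ends
the segment.
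\item At the end of a segment $S$, set
$\tilde v[i]=\Delta\lfloor v(S)[i]/\Delta+U_i\rfloor$. Here $\Delta=\theta/\sqrt n$
and the $U_i$ are fresh uniform variables in $[0,1]$.
\item Put $g[i]=\tilde v[i]/x[i]$. Replace $x$ by the distribution $x^+$ that
maximizes $\eta\ip{y,g}-D(y,x)$ over $y$, where
\[ D(y,x)=\sum_i\Bigl(\frac{y[i]}{x[i]}-1-\ln\frac{y[i]}{x[i]}\Bigr). \]
\end{enumerate}
Two runs that agree on all tests and rounded vectors hold exactly the same $x$,
so they pull the same arms. Appendix~\ref{app:bandit} proves
Theorem~\ref{thm:bandit}.

\appendix

\section{Standard Inequalities and the Fast Forecaster}\label{app:fast}

\noindent{\bf McDiarmid's inequality.} Suppose that changing any one of $k$
independent inputs changes $f$ by at most $c$. Then
$\Pr[|f-\E f|\ge s]\le2e^{-2s^2/(kc^2)}$.

\smallskip\noindent{\bf Pinelis's inequality~\cite{Pin94}.} Let $M$ be a sum of
$k$ martingale differences in Euclidean space, each of norm at most $c$. Then
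$\Pr[\|M\|_2\ge s]\le2e^{-s^2/(2kc^2)}$.

\smallskip\noindent{\bf Khinchine's inequality~\cite{CBL06}.} A sum of $k$
independent fair signs has expected absolute value at least $\sqrt{k/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
Treat each sequence in $[n]^T$ as an expert. Give a sequence with $s$ switches a
prior weight $\pi$ proportional to $(nT)^{-s}$. The normalizing constant is
$n(1+\frac{n-1}{nT})^{T-1}\le en$, so $\ln(1/\pi)\le(s+1)L$.

Exponential weights with rate $\eta$ has expected regret at most
$\ln(1/\pi)/\eta+\eta T/8$ to an expert of prior weight $\pi$~\cite{CBL06}. With
bandit feedback, Exp4 on the losses $1-r^t[i]$ has expected regret at most
$\ln(1/\pi)/\eta+\eta nT/2$~\cite{BCB12}. (These bounds are usually stated for a
uniform prior. The prior enters their proofs only through the comparator's
initial weight.) Take $\eta=L/\theta$.
\end{proof}

\section{Full Information: Missing Proofs}

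\subsection{Proof of Theorem~\ref{thm:block}}\label{app:block}

Since $\rho\ge T^{-1/2}$, the parameters satisfy
\[ 4T^{3/4}/\sqrt\rho\le h\le10T^{3/4}/\sqrt\rho,\qquad
   b\le T^{1/4}\sqrt\rho/4,\qquad bm\le h. \]

\noindent{\bf Regret.} Fix the payoffs and one block, with total payoff vector
$P$. Write $\ip{u,v}_p=\sum_ip[i]u[i]v[i]$, and let $\|\cdot\|_p$ be the
associated norm. Define
\[ f_s=\mu_s-\ip{p,\mu_s}\one,\qquad Q_s=m\sum_{u>s}f_u,\qquad
   V=\|Q_0\|_p^2+\frac1\ell\sum_{s=1}^\ell\|Q_s\|_p^2. \]
Each $Q_s$ has mean zero under $p$, and $Q_\ell=0$. The algorithm's payoff on the
block is $\ip{p,P}+H$, where
\[ H=Q_0[a]+\one\{\text{step 3 selects }\tilde a\}\bigl(Q_S[\tilde a]-Q_S[a]\bigr). \]
We have $|H|\le h$ and $\E[H^2]\le6V$. Since $\tilde a$ is independent of the
other choices,
\[ \E[H]=\frac1\ell\sum_{s=1}^\ell\kappa_s\ip{f_s,Q_s}_p. \]
From $Q_{s-1}=Q_s+mf_s$ and $\|f_s\|_p^2\le1/4$ we get
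$2m\ip{f_s,Q_s}_p\ge\|Q_{s-1}\|_p^2-\|Q_s\|_p^2-m^2/4$. Sum by parts, using
$\kappa_1\ge1/2$ and $\kappa_{s+1}-\kappa_s=1/(2\ell)$. This gives
\[ \E[H]\ge\frac V{4h}-\frac m8. \]
Now $e^x\le1+x+x^2$ for $|x|\le1$, and $\eta=1/(28h)$. Therefore
\begin{align*}
\E\bigl[e^{-\eta(\ip{p,P}+H)}\bigr]\sum_ip[i]e^{\eta P[i]}
&=\E\bigl[e^{-\eta H}\bigr]\sum_ip[i]e^{\eta Q_0[i]}\\
&\le\exp\Bigl(-\frac{\eta V}{4h}+\frac{\eta m}8+7\eta^2V\Bigr)=e^{\eta m/8}.
\end{align*}
The random choices in different blocks are independent. The product of the sums
$\sum_ip[i]e^{\eta P[i]}$ over the blocks telescopes to
$\frac1n\sum_ie^{\eta G[i]}$, with $G$ the total over all blocks. Leftover rounds
add at most $h$ to the regret. Hence
\[ \E[e^{\eta R}]\le n\,e^{\eta(bm/8+h)}\le n\,e^{2\eta h}. \]
Jensen's inequality gives $\E[R]\le28h\ln n+2h$. Markov's inequality gives
$R\le28h\ln(n/\beta)+2h$ with probability at least $1-\beta$.

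\medskip\noindent{\bf Replicability.} Fix a block. Let
$\bar p[i]\propto e^{\eta\E G[i]}$ and $\zeta_i=G[i]-\E G[i]$. Then $p$ is the
normalization of the vector $(\bar p[i]e^{\eta\zeta_i})_i$, so
\[ \|p-\bar p\|_1\le2\sum_i\bar p[i]\,|e^{\eta\zeta_i}-1|. \]
By Jensen's inequality, Hoeffding's lemma and $\eta^2T\le1$,
\[ \E(e^{\eta\zeta_i}-1)^2\le\E e^{2\eta\zeta_i}-1\le e^{\eta^2T/2}-1\le\eta^2T. \]
Thus $\E\|p-p'\|_1\le4\eta\sqrt T$. The runs differ in $a$ or $\tilde a$ with
probability at most $8\eta\sqrt T$.

The data in the block are independent of $a$ and $S$. So the probability that the
runs share $a$ but disagree in step~3 is at most
$\E|\mu_S[a]-\mu'_S[a]|\le1/\sqrt{2m}$. Over all blocks, the probability of a
disagreement is at most
\[ b\Bigl(8\eta\sqrt T+\frac1{\sqrt{2m}}\Bigr)
   \le\frac\rho4\Bigl(\frac1{14}+\frac1{\sqrt2}\Bigr)\le\rho. \]
This proves the theorem. \qed

\subsection{Lower Bounds}\label{app:lower}

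\begin{proof}[Proof of Lemma~\ref{lem:oneblock}]
Condition on $\mathcal F_j$ and fix a round $t$ of block $j$. Let $u(\mu)$ be the
probability that $s_t=1$ in the first run when the bias is $\mu$. Then
\[ \E[s_tx_t]=\E[\mu(2u(\mu)-1)], \]
which is at most $\E|\mu|=\epsilon/2$ in absolute value. Given $\mu$, the actions
of the two runs in round $t$ are independent. Whatever the second run does, it
follows that $D_j\ge\E\min\{u,1-u\}$.

Suppose $u\le3/4$ on all of $[-\epsilon,\epsilon]$. Then $u\le3\min\{u,1-u\}$,
and since $\E\mu=0$,
\[ |\E[s_tx_t]|=2|\E[\mu u]|\le6\epsilon D_j. \]
The case $u\ge1/4$ everywhere is symmetric.

Otherwise $u$ takes values below $1/4$ and above $3/4$. Its derivative is the
covariance of $\one\{s_t=1\}$ with the score of at most $m$ signs. That score has
variance at most $m/(1-\mu^2)\le4m/3$, so $|du/d\mu|\le\sqrt{m/3}$. Hence
$u\in[1/4,3/4]$ on an interval of length at least $\sqrt3/(2\sqrt m)$, and
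$D_j\ge\sqrt3/(16\epsilon\sqrt m)$. This gives
$|\E[s_tx_t]|\le\epsilon/2\le6\epsilon zD_j$.

Summing over the $m$ rounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove each bound for the random payoffs of
Section~\ref{sec:lower}, since averaging then yields a fixed sequence.

Let $\sigma$ be the first block in which the runs disagree, with $\sigma=\infty$
if there is none. Replicability holds for every choice of the biases, so
\[ \sum_j\E[\one\{\sigma\ge j\}D_j]=\Pr[\sigma\le b]\le\rho. \]
Lemma~\ref{lem:oneblock} then gives
\begin{equation}\label{eq:gains}
\E\sum_j\one\{\sigma\ge j\}|\gamma_j|\le6\epsilon mz\rho,\qquad
\E\sum_j\one\{\sigma<j\}|\gamma_j|\le\epsilon mb\rho/2.
\end{equation}
Let $X=\sum_tx_t$. Condition on the signs of the biases, and apply the
inequalities of Jensen and Khinchine. This gives
\begin{equation}\label{eq:best}
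\E|X|\ge\frac{\epsilon m}2\sqrt{b/2}\ge\frac{\epsilon m\sqrt b}3.
\end{equation}

\noindent{\bf Part 1}: If $\rho>1/72$, the claim follows from the usual
$\Omega(\sqrt T)$ bound, obtained by taking the $x_t$ to be fair signs. Assume
$\rho\le1/72$, and choose
\[ b=\max\Bigl\{1,\Bigl\lfloor\min\Bigl\{\frac1{36\rho^2},\rho\sqrt T\Bigr\}\Bigr\rfloor\Bigr\},
   \qquad \epsilon=\min\Bigl\{\frac12,\frac{\sqrt b}{72\rho\sqrt m}\Bigr\}. \]
Then $6z\rho\le\sqrt b/12$ and $b\rho/2\le\sqrt b/12$.
By~\eqref{eq:lbregret}, \eqref{eq:gains} and~\eqref{eq:best},
\[ \E[R]\ge\frac{\epsilon m\sqrt b}{12}
   =\Omega\Bigl(\min\Bigl\{\frac T{\sqrt b},\frac{\sqrt{bT}}\rho\Bigr\}\Bigr). \]
If $\rho\sqrt T<1$, then $b=1$ and this is $\Omega(T)$. Otherwise
$b\le\rho\sqrt T$, so the second entry is the smaller one. In that case
$b=\Omega(\min\{\rho^{-2},\rho\sqrt T\})$, which gives the stated bound.

\medskip\noindent{\bf Part 2}: Take $\epsilon=1/2$ and
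$b=\lceil10^6\rho\sqrt T\rceil\le T$. Put $w=m\sqrt b$, so that
$w=\Omega(\min\{T^{3/4}/\sqrt\rho,T\})$. Define
\[ M=\sum_j\one\{\sigma\ge j\}(g_j-\gamma_j),\qquad
   \Pi=\sum_j\one\{\sigma\ge j\}\gamma_j,\qquad Y=|X|-M. \]
On the event $\sigma=\infty$ we have $2R=Y-\Pi$.

Both $X$ and $M$ are sums of $b$ martingale differences with second moments at
most $m^2$. Hence $\E[Y^2]\le4w^2$, while $\E[Y]\ge w/6$ by~\eqref{eq:best}. By
Cauchy--Schwarz,
\[ w/6\le w/12+2w\sqrt{\Pr[Y\ge w/12]}, \]
so $\Pr[Y\ge w/12]\ge1/576$. Since $z\le\sqrt m$, Markov's inequality
and~\eqref{eq:gains} give
\[ \Pr[|\Pi|\ge w/24]\le72\rho\sqrt{m/b}\le72\cdot10^{-6}. \]
Finally, $\Pr[\sigma\le b]\le10^{-6}$. So $R\ge w/48$ with probability at least
$1/576-73\cdot10^{-6}>10^{-3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}

Let $x^t$ be the distribution of the slow forecaster in round $t$. Let $N_k\le Z$
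be the number of firings in phase $k$. In the first three steps the payoffs are
fixed and $i^*$ is a best arm. Put $P=\sum_t\ip{x^t,r^t}$, so that $\E[P]$ is the
expected payoff of the slow forecaster.

\medskip\noindent{\bf Regret of the slow forecaster.} If the game ends inside a
segment, apply steps 3 and 4 to that segment for the analysis. A segment without
its last round is a union of at most $L$ dyadic intervals whose tests did not
fire. Also $\|v^t\|_2\le\sqrt2$. Hence
\[ \|\tilde v\|_2\le2\theta L+\sqrt2+\theta\le4\theta L,\qquad
   \eta|\tilde v[i]|\le1/2. \]
For any distribution $y$ with positive entries, the optimality condition for
$x^+$ gives
\[ \eta\ip{y-x,g}\le D(y,x)-D(y,x^+)+\bigl(\eta\ip{x^+-x,g}-D(x^+,x)\bigr). \]
Maximize the last bracket over each coordinate of $x^+$ separately. This bounds
it by
\[ \sum_i\bigl(-\eta\tilde v[i]-\ln(1-\eta\tilde v[i])\bigr)
   \le\eta^2\|\tilde v\|_2^2\le\eta q\theta/16. \]
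Take $y=(1-1/T)e_{i^*}+\one/(nT)$. Its divergence $D$ from the uniform
distribution is at most $n\ln T$. Summing over the segments of phase $k$,
\[ \sum_{\text{segments}}\ip{y-x,g}\le\frac{nL}\eta+\frac{q\theta_k}{16}(N_k+1)
   \le\frac{257nL^3\theta_k}q+\frac{q\theta_kN_k}{16}. \]

The rounding is unbiased. Given the past, $v^t$ has mean $u^t$, where
\[ u^t[i]=x^t[i]\bigl(r^t[i]-\ip{x^t,r^t}\bigr). \]
The variables $x$ and $g$ take finitely many values, so expectations exist. The
sum of $\ip{y-x,g}$ over all segments of all phases therefore has expectation
$\sum_t\ip{y,r^t}-\E[P]$. With $\pi_k$ the probability that phase $k$ starts, we
obtain
\begin{equation}\label{eq:slowbandit}
\sum_tr^t[i^*]-\E[P]\le1+\sum_k\Bigl(\frac{257nL^3\theta_k}q\pi_k
+\frac{q\theta_k}{16}\E[N_k]\Bigr).
\end{equation}

\noindent{\bf Gain of the fast forecaster.} Apply Pinelis's inequality and a
union bound. For large $C_1$, with probability at least $1-1/(2T)$, every
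interval $J$ has $\|v(J)-u(J)\|_2\le\theta_0/2$.

On this event, an interval $J$ that fires in phase $k$ has
$\|u(J)\|_1\ge\theta_k/2$. The entries of $u(J)$ sum to zero, so its positive
entries sum to at least $\theta_k/4$. The distribution $x$ is constant on $J$.
Hence some arm $i$ satisfies
\[ \sum_{t\in J}\bigl(r^t[i]-\ip{x,r^t}\bigr)\ge\theta_k/4. \]
Follow that arm on $J$, which is a suffix of its segment. On the rest of each
segment follow the best single arm, which earns at least as much as $x$. This
sequence has at most two switches per firing, so
\[ B_{\theta_0/16}([T])\ge P+\frac18\sum_k\theta_kN_k. \]
Off the event, the left side is nonnegative and the right side is at most $2T$,
because a firing interval has length at least $\theta_k/\sqrt2$. Taking
expectations and using Lemma~\ref{lem:fast}, the expected payoff $F$ of $\Fast$
satisfies
\begin{equation}\label{eq:fastbandit}
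F-\E[P]\ge\frac18\sum_k\theta_k\E[N_k]-1-\frac{\theta_0}{16}-\frac{16nLT}{\theta_0}.
\end{equation}

\noindent{\bf Total regret.} The expected regret is the left side
of~\eqref{eq:slowbandit} minus $q$ times the left side of~\eqref{eq:fastbandit}.
We have $\E[N_k]\ge Z\pi_{k+1}$ and $qZ/16\ge2\cdot257nL^3/q$. Therefore
\[ \E[R]\le\frac{257nL^3}q\sum_k(\theta_k\pi_k-\theta_{k+1}\pi_{k+1})+O(\theta_0)
   =O\Bigl(\frac{nL^3\theta_0}q\Bigr)
   =O\Bigl(\frac{n^{5/2}L^6\sqrt T}{\rho^3}\Bigr). \]

\noindent{\bf Replicability.} Consider two runs of the slow forecaster on
independent samples. Call them \emph{together} until a test result or a rounded
vector differs. Set $d^t=v^t-v'^{\,t}$ if they are together at the start of round
$t$, and $d^t=0$ otherwise. Runs that are together pull the same arm, and their
payoffs have the same conditional law. So the $d^t$ are martingale differences of
norm at most $\sqrt2$.

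By Pinelis's inequality, for an absolute constant $C$, with probability at least
$1-\rho/8$ every interval $J$ satisfies
\begin{equation}\label{eq:banditgood}
\|d(J)\|_2\le C\sqrt{L|J|}.
\end{equation}
It remains to bound the probability that the runs separate at a test or a
rounding whose own interval satisfies~\eqref{eq:banditgood}. This condition is
determined before the fresh variables $\xi$ or $U_i$ are drawn.

A test with $\|v(J)\|_2=\nu$ fires with probability
\[ \phi(\nu)=\one\{\nu>\theta\}\min\{1,e^{-3L(2-\nu/\theta)}\}. \]
If the two runs have norms $\nu\ge\nu'$, their results differ with probability
\[ \phi(\nu)-\phi(\nu')\le\frac{3L(\nu-\nu')}\theta\,\phi(\nu)+e^{-3L}. \]
Here $\phi(\nu)$ is the probability that at least one run fires. Such a firing
either ends the common segment or separates the runs. A phase thus contains at
most $Z$ of these firings, and their intervals are disjoint.
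By~\eqref{eq:banditgood} and Cauchy--Schwarz, the first terms contribute at most
$3LC\sqrt{LZT}/\theta_k$ in phase $k$. There are at most $2T$ tests in the game,
so the second terms contribute at most $2Te^{-3L}\le\rho/8$ in total.

The rounded vectors of a common segment $S$ differ with probability at most
$\|d(S)\|_1/\Delta\le n\|d(S)\|_2/\theta_k$. Over phase $k$ these probabilities
sum to at most $nC\sqrt{LZT}/\theta_k$.

Summing over the phases, the runs separate with probability at most
\[ \frac\rho4+\frac{2C(n+3L)\sqrt{LZT}}{\theta_0}=\frac\rho4+O\Bigl(\frac\rho{C_1}\Bigr). \]
This is at most $\rho/2$ for large $C_1$. Adding the probability $q=\rho/2$ of
running $\Fast$ completes the proof. \qed

\end{document}
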